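# An elementary proof of the limit theorem for the Robert–Rosenbaum lead-lag estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robert and Rosenbaum estimate the time lag between two Gaussian processes from the second spectral moment of a large sample covariance matrix, and state a central limit theorem for their estimator. We give a short, self-contained proof that uses no result of random matrix theory. The setting is theirs: deterministic volatilities, asymptotically aligned grids, and a number of paths proportional to the dimension. The proof also shows that the statement needs a correction, beyond a misprint in its centring. A thresholding step creates a deterministic bias. Once this bias is subtracted, the Gaussian limit holds for all admissible parameters. The bias is negligible for rational lags, and for all lags under an explicit inequality on the tuning parameters. When this inequality fails, the uncorrected statement is false for a dense set of lags. A variant without threshold has the Gaussian limit for every lag.

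*AMS subject classifications:* 60B20, 60F05, 62F12, 62M05.

*Keywords:* Lead-lag estimation; Sample covariance matrices; Gaussian quadratic forms; Martingales.

## 1. Introduction

When the dimension of a dataset is comparable to its size, the spectral moments of the sample covariance matrix differ from those of the population matrix. The difference is explicit and the fluctuations are small, so these moments can still be used for inference. Robert and Rosenbaum [8] apply this idea to two asset prices, one of which follows the other with a delay $\theta$. From the trace of the square of a $2p\times2p$ sample covariance matrix $S$, they build an estimator $\hat\theta_p$. Their Theorem 3.3 states that $p(\hat\theta_p-\theta_p)$ has a non-degenerate Gaussian limit, for an explicit sequence $\theta_p\to\theta$.

The only proof of this theorem that we know is the original one. It draws the Gaussian limit from the theorem of Bai and Silverstein [1] on linear spectral statistics. It also uses recursions for the population moments, the inequalities of Doob, Rosenthal and Paley–Zygmund, and uniform convergence of the auxiliary estimators. Direct treatments of $\operatorname{Tr}S^2$ and related statistics exist, see Ledoit and Wolf [7] and Srivastava [10]. The closest to ours are the martingale arguments of Schott [9], indexed by the variables, and of Chen, Zhang and Zhong [3] and Cai and Ma [2], indexed by the observations. A substantial step in such arguments is a separate moment computation showing that the conditional variances concentrate, see [2, Section 6.2].

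Our proof needs neither [1] nor that computation. We diagonalise the population matrix, as in [10], and add the variables one at a time, as in [9]. The conditional variance of each step is then an affine function of the current value of the statistic and of a trace. Hence it concentrates simply because martingale increments are orthogonal. The rest of the proof also shortens. The population moments are read from $2\times2$ blocks, and one bound on Gaussian quadratic forms controls the cross-covariations. The monotonicity of the estimating function, used as in Huber [6], makes uniform convergence unnecessary.

Theorem 3.3 of [8] cannot be proved exactly as stated, because it is false for some irrational lags. We prove a limit theorem for the same estimator, on the whole parameter range of [8], with one additional deterministic term. It gives the original conclusion in every case where that conclusion is true. This includes all rational lags, which is the setting of the adaptive procedure of [8]. We also show that a simpler correlation estimate, based on the contrast of Hoffmann, Rosenbaum and Yoshida [5], removes the additional term for every lag.

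Section 2 describes the model and the spectral moments. Section 3 presents the estimator, the limit theorem and the counterexamples. All proofs are in Section 4.

## 2. Spectral moments

### 2.1. Assumptions

Let $W,W'$ be independent Brownian motions, $\rho>0$ and $0<\theta<\bar\theta<1$, with $\bar\theta$ known. Let $K,L$ be positive deterministic Lipschitz functions on $[0,2]$. For $t\in[0,1]$, set
$$X_t-X_0=\int_\theta^{\theta+t}K_s\,dW_s,\qquad Y_t-Y_0=\rho\int_0^tK_s\,dW_s+\int_0^tL_s\,dW'_s,$$
and write $g=\rho^2K^2+L^2$. This is the model of [8], with the lead-lag relation acting on $[\theta,1]$ as in the covariance formulas of that paper. There, a third Brownian motion replaces $W$ before time $\theta$, which gives the same law.

Fix $a>0$ and let $m=p\lfloor p^a\rfloor$. We observe $n$ independent copies of $(X,Y)$ at the times $i/m$, $0\le i\le m$. Let $l=l_p\in\{0,\dots,\lfloor p^a\rfloor-1\}$ be deterministic, and put
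$$h=1/p,\qquad z=l/m,\qquad u=p\theta-\lfloor p\theta\rfloor,\qquad e=|pz-u|.$$
All limits are taken as $p\to\infty$. Throughout the paper we assume
$$\gamma_p:=2p/n\to\gamma\in(0,\infty),\qquad e\to0. \tag{2.1}$$
The second condition is (2.3) of [8]. That paper also requires $K,L\in C^2$ and $p|\gamma_p-\gamma|\to0$, which we do not need.

### 2.2. The population matrix

Partition $[\theta,1+\theta)$ and $[0,1)$ into the cells
$$I_i=[\theta+(i-1)h,\theta+ih),\quad 1\le i\le p,$$
$$J_j=[z+(j-1)h,z+jh),\quad 1\le j<p,\qquad J_p=[1-h+z,1)\cup[0,z).$$
Let $Z\in\mathbb R^{2p}$ have the coordinates $\sqrt p\,(X_{ih}-X_{(i-1)h})$, followed by the coordinates $\sqrt p\int_{J_j}dY$. Its covariance matrix $\Sigma$ has diagonal entries $p\int_{I_i}K^2$ and $p\int_{J_j}g$. The only other non-zero entries are among
$$\Sigma_{i,p+j}=\Sigma_{p+j,i}=p\rho\int_{I_i\cap J_j}K^2.$$
For $t\in[0,1]$, define
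$$V^X_t=\int_\theta^{\theta+t}K^2,\quad V^Y_t=\int_0^tg,\quad Q^X_t=\int_\theta^{\theta+t}K^4,\quad Q^Y_t=\int_0^tg^2,\quad f(t)=\rho^2Q^X_{1-t}.$$
The function $f$ is $C^1$ and strictly decreasing, with $f'(\theta)=-\rho^2K_1^4$. For large $p$, the equation
$$f(\theta_p)=\big(1-2e(1-e)\big)f(\theta)-\frac{u(1-u)}p\Big[\rho^2K_1^4+\tfrac12(g_0-g_1)^2\Big] \tag{2.2}$$
therefore defines a sequence $\theta_p\to\theta$. This is the centring of [8], except that $K_1^2$ appears there in place of $K_1^4$. Section 4.1 shows that the right exponent is $4$.

Finally, let
$$M(t)=\begin{pmatrix}K^2_{t+\theta}&\rho K^2_{t+\theta}1_{\{t+\theta<1\}}\\ \rho K^2_{t+\theta}1_{\{t+\theta<1\}}&g_{(t+\theta)\bmod1}\end{pmatrix},\qquad \mu_k=\frac12\int_0^1\operatorname{Tr}M(t)^k\,dt>0.$$

**Proposition 2.1.** *The eigenvalues of $\Sigma$ are bounded uniformly in $p$, and $\frac1{2p}\operatorname{Tr}\Sigma^k\to\mu_k$ for each $k\ge1$. Moreover,*
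$$\frac1{2p}\operatorname{Tr}\Sigma=\frac{V_1^X+V_1^Y}2,\qquad \frac1{2p}\operatorname{Tr}\Sigma^2=\frac{Q_1^X+Q_1^Y}2+f(\theta_p)+o(1/p).$$

In particular, the spectral distribution of $\Sigma$ converges to the average over $t\in[0,1]$ of the spectral distributions of $M(t)$. This recovers Proposition 2.1 of [8].

### 2.3. The sample matrix

Let $Z_1,\dots,Z_n$ be the observed copies of $Z$, and let $S=n^{-1}\sum_dZ_dZ_d^\top$. The following limit is known, see [1,10]. What we contribute is its short proof.

**Proposition 2.2.** *We have*
$$G_p:=\operatorname{Tr}S^2-\operatorname{Tr}\Sigma^2-\frac1n(\operatorname{Tr}\Sigma)^2\ \Rightarrow\ N(\gamma\mu_2,\sigma^2),$$
*where $\sigma^2=8\gamma\mu_4+16\gamma^2\mu_1\mu_3+4\gamma^2\mu_2^2+8\gamma^3\mu_1^2\mu_2>0$.*

## 3. Application: estimating the lag

### 3.1. The estimators

Let $\Delta_jX^{(d)}$ be the increment of the $d$-th copy of $X$ over $[(j-1)/m,j/m]$. Set
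$$\hat V^X_t=\frac1n\sum_{d=1}^n\sum_{1\le j\le mt}(\Delta_jX^{(d)})^2,\qquad \hat Q^X_t=\frac m{3n}\sum_{d=1}^n\sum_{1\le j\le mt}(\Delta_jX^{(d)})^4,$$
and use the same notation for $Y$. For integers $0\le k\le m\bar\theta$, let
$$\Gamma_k^{(d)}=\sum_{1\le j\le m(1-\bar\theta)}\Delta_jX^{(d)}\,\Delta_{j+k}Y^{(d)},\qquad \bar\Gamma_k=\frac1n\sum_{d=1}^n\Gamma_k^{(d)}.$$
We omit $d$ when only one copy is involved. Fix $b>4+6/a$ and put $\eta=m^{-(b-4)/(2b+4)}$. The estimators of [8] are
$$\hat\rho=\frac1{n\hat V^X_{1-\bar\theta}}\sum_{d=1}^n\sum_{0\le k\le m\bar\theta}\Gamma_k^{(d)}1_{\{|\Gamma_k^{(d)}|\ge\eta\}},\qquad \hat\theta_p=\min\{k/m:1\le k\le m,\ \hat A(k/m)\ge0\},$$
where $\min\emptyset=1$ and
$$\hat A(t)=\frac1{2p}\operatorname{Tr}S^2-\gamma_p\Big(\frac{\hat V_1^X+\hat V_1^Y}2\Big)^2-\frac{\hat Q_1^X+\hat Q_1^Y}2-\hat\rho^2\hat Q^X_{1-t}.$$

We denote by $\tilde\theta_p$ the variant in which $\hat\rho$ is replaced by
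$$\tilde\rho=\frac1{\hat V^X_{1-\bar\theta}}\ \max_{0\le k\le m\bar\theta-1}(\bar\Gamma_k+\bar\Gamma_{k+1}).$$
The sum over two adjacent lags is the regular-grid form of the shifted Hayashi–Yoshida contrast of [5]. That paper uses the location of the maximum, whereas we use its height.

### 3.2. Limit theory

Write $V=V^X_{1-\bar\theta}$, $k_0=\lfloor m\theta\rfloor$ and $\delta_p=\operatorname{dist}(m\theta,\mathbb Z)$. Only the lags $k_0$ and $k_0+1$ carry a signal. The mean amount that the threshold removes from them is
$$\beta_p=\sum_{k=k_0}^{k_0+1}E\big[\Gamma_k1_{\{|\Gamma_k|<\eta\}}\big],\qquad |\beta_p|\le2\eta.$$

**Proposition 3.1.**

(i) *Along any deterministic sequence of times in $[0,1]$, the errors of $\hat V^X,\hat V^Y,\hat Q^X,\hat Q^Y$ are $o_P(1/p)$.*

(ii) *We have $\hat\rho=\rho-\beta_p/V+o_P(1/p)$ and $\tilde\rho=\rho+o_P(1/p)$.*

(iii) *Along any subsequence on which $\rho V\delta_p\ge3\eta$, we have $\beta_p=o(1/p)$. Along any subsequence on which $\rho V\delta_p\le\eta/3$, we have $\beta_p=\rho V\delta_p(1+o(1))+o(1/p)$.*

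The limit law in the main result is the non-degenerate Gaussian distribution
$$\mathcal N=N\Big(-\frac{\gamma\mu_2}{2\rho^2K_1^4},\ \frac{\sigma^2}{4\rho^4K_1^8}\Big).$$

**Theorem 3.2.** *Under the assumptions of Section 2.1, let $\theta\in(0,\bar\theta)$, $a>0$ and $b>4+6/a$ be arbitrary.*

(i) *There is a deterministic sequence $C_p\to2f(\theta)/(\rho^3K_1^4V)>0$ such that*
$$p(\hat\theta_p-\theta_p)+C_p\,p\beta_p\Rightarrow\mathcal N.$$

(ii) *If $\theta$ is rational, or if $(a-1)b>4a+8$, then $p(\hat\theta_p-\theta_p)\Rightarrow\mathcal N$.*

(iii) *With no further condition, $p(\tilde\theta_p-\theta_p)\Rightarrow\mathcal N$.*

By conditioning, (ii) and (iii) extend to random shifts $l_p$ that are independent of the sample and satisfy $e\to0$ almost surely.

### 3.3. The bias cannot be omitted

**Proposition 3.3.** *In the setting of Theorem 3.2, $p(\hat\theta_p-\theta_p)$ converges weakly if and only if $p\beta_p$ has a finite limit. The weak limit is then a translate of $\mathcal N$. If $(a-1)b\le4a+8$, in particular if $a\le1$, there is no weak limit for any $\theta$ in a dense $G_\delta$ subset of $(0,\bar\theta)$.*

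The gap in [8] is in the second step of the proof of Lemma 4.4. There, $|\beta_p|$ is bounded by $\eta\,P[|\Gamma_{k_0}+\Gamma_{k_0+1}|\le2\eta]$. This overlooks the event that just one of the two covariations falls below the threshold, which is the typical event when $m\theta$ is very close to an integer.

## 4. Proofs

We take $p$ large. Constants $c,c_r$ do not depend on $p$, and $\|\cdot\|$ is the Frobenius norm. We use three elementary facts.

First, if $\varphi_D$ is the mean of a function $\varphi$ on a set $D$, then
$$\frac1{|D|}\Big(\int_D\varphi\Big)^2=\int_D\varphi^2-\int_D(\varphi-\varphi_D)^2. \tag{4.1}$$
The last integral is $O(|D|^3)$ when $D$ is an interval and $\varphi$ is Lipschitz.

Second, since $K$ is positive and Lipschitz, intervals $D'\subset D$ satisfy
$$\int_{D'}K^2=\frac{|D'|}{|D|}\big(1+O(|D|)\big)\int_DK^2. \tag{4.2}$$

Third, let $x$ be a standard Gaussian vector, $A$ a symmetric matrix and $U=x^\top Ax-\operatorname{Tr}A$. Then
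$$EU^2=2\|A\|^2,\qquad E|U|^r\le c_r(EU^2)^{r/2}\quad(r\ge2). \tag{4.3}$$
Indeed, after a rotation $U=\sum\alpha_i(x_i^2-1)$, which gives the variance. Scale so that $\sum\alpha_i^2=1/16$. For $|\alpha|\le1/4$,
$$\log E\exp\big(\alpha(x_1^2-1)\big)=-\alpha-\tfrac12\log(1-2\alpha)\le2\alpha^2.$$
Thus $E\exp(\pm U)\le\exp(1/8)$, which bounds all moments. Inequality (4.3) is a simple case of Gaussian hypercontractivity, a tool applied to lead-lag estimation by Chiba [4].

### 4.1. Proof of Proposition 2.1

*First step: the overlaps.* Let $q=\lfloor p\theta\rfloor\ge1$. There are three cases.

- If $i<p-q$, then $I_i\subset[\theta,1)$ and $J_{i+q}$ is a translate of $I_i$ by $\pm eh$. So $I_i$ consists of an interval of length $(1-e)h$ in $J_{i+q}$ and an interval of length $eh$ in an adjacent cell.
- If $i=p-q$, then $I_i\cap[0,1)=[1-(1-u)h,1)$. This lies in $J_p$, apart from an interval of length at most $eh$.
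- If $i>p-q$, then $I_i$ meets no $J_j$.

Also, each $J_j$ meets at most two of the $I_i$. Every row of $\Sigma$ thus has at most three non-zero entries, all bounded. This bounds the eigenvalues.

*Second step: the limiting moments.* Form the symmetric matrix $\Sigma'$ by keeping only the diagonal of $\Sigma$ and the entries that pair $I_i$ with $J_{i+q}$ for $i<p-q$. Then $\|\Sigma-\Sigma'\|^2\le c(pe^2+1)=o(p)$. Both matrices have bounded operator norm, so telescoping and Cauchy–Schwarz give
$$|\operatorname{Tr}\Sigma^k-\operatorname{Tr}\Sigma'^k|\le c_k\sqrt p\,\|\Sigma-\Sigma'\|=o(p).$$
Pair each $I_i$ with $J_{i+q}$, with indices modulo $p$. This makes $\Sigma'$ block diagonal, and for $i\ne p-q$ its $i$-th block is $M(ih)+O(e+h)$. Hence $\frac1{2p}\operatorname{Tr}\Sigma'^k$ is, up to $o(1)$, a Riemann sum for $\mu_k$.

*Third step: the first two moments.* The formula for $\operatorname{Tr}\Sigma$ is immediate. Next,
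$$\frac1{2p}\operatorname{Tr}\Sigma^2=\frac p2\sum_i\Big(\int_{I_i}K^2\Big)^2+\frac p2\sum_j\Big(\int_{J_j}g\Big)^2+\rho^2\sum_iT_i,\qquad T_i=p\sum_j\Big(\int_{I_i\cap J_j}K^2\Big)^2.$$
Apply (4.1) to the first two sums. Only $J_p$ may fail to be an interval. On this cell, $g=g_0+O(h)$ on a fraction $pz=u+o(1)$, and $g=g_1+O(h)$ on the rest. The first two terms therefore add up to
$$\tfrac12(Q_1^X+Q_1^Y)-\tfrac12hu(1-u)(g_0-g_1)^2+o(h).$$
Put $w=e^2+(1-e)^2=1-2e(1-e)$. For $i<p-q$, the first step, (4.2) and (4.1) give
$$T_i=\big(w+O(eh)\big)\,p\Big(\int_{I_i}K^2\Big)^2=w\int_{I_i}K^4+O(eh^2+h^3),$$
because the piece of length $eh$ carries a fraction $e+O(eh)$ of $\int_{I_i}K^2$. These cells cover $[\theta,1-(1-u)h)$. Moreover $T_{p-q}=(1-u)^2hK_1^4+o(h)$, and the remaining $T_i$ vanish. Since $w\to1$,
$$\rho^2\sum_iT_i=wf(\theta)-\rho^2hK_1^4\big[(1-u)-(1-u)^2\big]+o(h).$$
The bracket equals $u(1-u)$, and comparison with (2.2) ends the proof. $\square$

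### 4.2. Proof of Proposition 2.2

*First step: a recursion.* Let $\lambda_1,\dots,\lambda_{2p}$ be the eigenvalues of $\Sigma$. They are bounded, and $\tau_k:=n^{-1}\sum_j\lambda_j^k\to\gamma\mu_k$. In an eigenbasis of $\Sigma$, the matrix $(Z_1,\dots,Z_n)$ has rows $\sqrt{\lambda_j}\,x_j^\top$, where the $x_j$ are independent standard Gaussian vectors in $\mathbb R^n$. With $\mathrm I$ the $n\times n$ identity, set
$$H_j=x_jx_j^\top-\mathrm I,\qquad y_j=\operatorname{Tr}H_j,\qquad B_j=\tau_1\mathrm I+\frac1n\sum_{i\le j}\lambda_iH_i.$$
Since $B_{2p}=n^{-1}\sum_j\lambda_jx_jx_j^\top$, we have
$$\|B_{2p}\|^2=\operatorname{Tr}S^2,\qquad \|B_0\|^2=\frac1n(\operatorname{Tr}\Sigma)^2.$$
From $|x_j|^2=n+y_j$ we get
$$\|H_j\|^2=|x_j|^4-2|x_j|^2+n=n^2+n+2ny_j+(y_j^2-2y_j-2n).$$
Expanding the square $\|B_{j-1}+\lambda_jH_j/n\|^2$ now yields
$$\|B_j\|^2-\|B_{j-1}\|^2=(1+1/n)\lambda_j^2+D_j+R_j, \tag{4.4}$$
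where
$$D_j=\frac{2\lambda_j}n\operatorname{Tr}\big((B_{j-1}+\lambda_j\mathrm I)H_j\big),\qquad R_j=\frac{\lambda_j^2}{n^2}(y_j^2-2y_j-2n).$$
We have $Ey_j=0$, $Ey_j^2=2n$ and $Ey_j^4\le cn^2$. So the $R_j$ are independent and centred, with variances $O(n^{-2})$. Summing (4.4) gives
$$G_p=\tau_2+\sum_jD_j+o_P(1). \tag{4.5}$$

*Second step: the conditional variances.* The $D_j$ are martingale differences. By (4.3),
$$v_j:=E[D_j^2\mid x_1,\dots,x_{j-1}]=\frac{8\lambda_j^2}{n^2}\big(\|B_{j-1}\|^2+2\lambda_j\operatorname{Tr}B_{j-1}+n\lambda_j^2\big). \tag{4.6}$$
Taking expectations and using (4.4),
$$Ev_j=\frac{8\lambda_j^2}{n^2}\Big(n(\tau_1+\lambda_j)^2+(1+1/n)\sum_{i<j}\lambda_i^2\Big)\le\frac cn.$$
Consequently,
$$\sum_jEv_j=8(\tau_1^2\tau_2+2\tau_1\tau_3+\tau_4)+4\tau_2^2+O(1/n)\to\sigma^2.$$
By (4.4) again and orthogonality,
$$\operatorname{Var}\|B_j\|^2\le2\sum_iEv_i+2\sum_iER_i^2\le c.$$
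Also $\operatorname{Var}\operatorname{Tr}B_j\le2\tau_2\le c$. Inserting these two bounds in (4.6) gives $\operatorname{Var}v_j\le cn^{-4}$.

*Third step: the Gaussian limit.* We finish with the classical characteristic function argument. Applied conditionally, (4.3) gives $E|D_j|^3\le c(Ev_j^2)^{3/4}\le cn^{-3/2}$. Fix $\xi\in\mathbb R$, and let $\phi_j$ be the characteristic function of $D_1+\dots+D_j$ at $\xi$, with $\phi_0=1$. Conditioning on $x_1,\dots,x_{j-1}$ and using Taylor's formula,
$$\Big|\phi_j-\Big(1-\frac{\xi^2}2Ev_j\Big)\phi_{j-1}\Big|\le\xi^2E|v_j-Ev_j|+|\xi|^3E|D_j|^3=O(n^{-3/2}).$$
The factors $1-\xi^2Ev_j/2$ lie in $[0,1]$ for large $p$, so
$$\phi_{2p}=\prod_j\Big(1-\frac{\xi^2}2Ev_j\Big)+O(n^{-1/2})\to\exp(-\xi^2\sigma^2/2).$$
The result follows from (4.5). $\square$

### 4.3. Proof of Proposition 3.1

*First step: the volatility estimates.* Each estimator in (i) is a sum of at most $nm$ independent terms with variances $O((nm)^{-2})$. Its bias is $O(1/m)$, using (4.1) for the fourth powers. Its $L^2$ error is thus $O((nm)^{-1/2}+1/m)=o(1/p)$, with a constant independent of $t$. This proves (i).

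*Second step: the cross-covariations.* The covariance of $\Delta_jX$ and $\Delta_{j+k}Y$ is the integral of $\rho K^2$ over
$$\Big[\theta+\frac{j-1}m,\theta+\frac jm\Big)\cap\Big[\frac{j+k-1}m,\frac{j+k}m\Big).$$
This set is empty unless $k\in\{k_0,k_0+1\}$, so $E\Gamma_k=0$ for all other $k$. By (4.2), the two remaining means are, in some order,
$$\rho V\delta_p\big(1+O(1/m)\big)\quad\text{and}\quad\rho V(1-\delta_p)\big(1+O(1/m)\big). \tag{4.7}$$
Each process has independent increments, so the formula for fourth moments of Gaussian variables gives
$$\operatorname{Var}\Gamma_k=\sum_jE(\Delta_jX)^2\,E(\Delta_{j+k}Y)^2+\sum_{i,j}E[\Delta_iX\,\Delta_{j+k}Y]\,E[\Delta_jX\,\Delta_{i+k}Y]\le\frac cm.$$
Indeed, there are $O(m)$ non-zero terms, each $O(m^{-2})$. Both $\Gamma_k$ and $\bar\Gamma_k$ are quadratic forms in centred Gaussian vectors. Hence, by (4.3),
$$E|\Gamma_k-E\Gamma_k|^r\le c_rm^{-r/2},\qquad E|\bar\Gamma_k-E\Gamma_k|^r\le c_r(nm)^{-r/2}.$$
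Now $\eta\sqrt m$ and $\sqrt{nm}/p$ grow like positive powers of $p$. Markov's inequality with $r$ large, together with a union bound for the second claim, yields
$$\max_kP\big[|\Gamma_k-E\Gamma_k|\ge\eta/2\big]=O(p^{-s})\quad\text{for every }s>0, \tag{4.8}$$
$$\max_k|\bar\Gamma_k-E\Gamma_k|=o_P(1/p). \tag{4.9}$$

*Third step: the correlation estimates.* The means in (4.7) are non-negative and add up to $\rho V+O(1/m)$. So (4.9) and (i) prove the claim on $\tilde\rho$.

By (4.8) and a union bound, with probability tending to one the threshold removes every $\Gamma_k^{(d)}$ with $k\notin\{k_0,k_0+1\}$. On this event,
$$\hat\rho\,\hat V^X_{1-\bar\theta}=\bar\Gamma_{k_0}+\bar\Gamma_{k_0+1}-\frac1n\sum_{d=1}^n\sum_{k=k_0}^{k_0+1}\Gamma_k^{(d)}1_{\{|\Gamma_k^{(d)}|<\eta\}}.$$
The last average has mean $\beta_p$ and variance at most $4\eta^2/n$. This variance is $o(p^{-2})$, because $b>4+6/a$ is equivalent to $p\eta^2\to0$. The right-hand side is therefore $\rho V-\beta_p+o_P(1/p)$, and (ii) follows.

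Finally, (4.8) and Cauchy–Schwarz give
$$E\big[\Gamma_k1_{\{|\Gamma_k|<\eta\}}\big]=\begin{cases}o(1/p)&\text{if }E\Gamma_k\ge2\eta,\\ E\Gamma_k+o(1/p)&\text{if }0\le E\Gamma_k\le\eta/2.\end{cases}$$
Since $\delta_p\le1/2$, the second mean in (4.7) always falls in the first case. Applying the display to the first mean proves (iii). $\square$

### 4.4. Proof of Theorem 3.2

We treat the two estimators together. Let $(\theta^*,\rho_p)$ be either $(\hat\theta_p,\rho-\beta_p/V)$ or $(\tilde\theta_p,\rho)$, and let $A^*$ be the corresponding estimating function. Since $\rho_p\to\rho$, the equation
$$\rho_p^2f(\vartheta_p)=\rho^2f(\theta_p)$$
defines a deterministic sequence $\vartheta_p\to\theta$.

Fix $x\in\mathbb R$ and let $t_p=\lfloor m(\vartheta_p+x/p)\rfloor/m$. Then $p(t_p-\vartheta_p)\to x$, because $p/m\to0$. Propositions 2.1 and 3.1 give
$$2pA^*(t_p)=G_p+2p\,\frac{\rho_p^2}{\rho^2}\big(f(\vartheta_p)-f(t_p)\big)+o_P(1)=G_p+2\rho^2K_1^4x+o_P(1).$$
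The function $A^*$ is non-decreasing and $\theta^*$ lies on the grid of mesh $1/m$. So, by Proposition 2.2,
$$P\big[p(\theta^*-\vartheta_p)\le x\big]=P\big[A^*(t_p)\ge0\big]\to\mathcal N\big((-\infty,x]\big).$$

For $\tilde\theta_p$ we have $\vartheta_p=\theta_p$, which proves (iii). For $\hat\theta_p$ we have
$$f(\vartheta_p)-f(\theta_p)=\frac{(\rho+\rho_p)f(\theta_p)}{\rho_p^2V}\,\beta_p.$$
The mean value theorem gives $\vartheta_p=\theta_p-C_p\beta_p$ with $C_p\to2f(\theta)/(\rho^3K_1^4V)$. This proves (i).

For (ii), it remains to check that $p\beta_p\to0$. If $\theta$ is rational, each $\delta_p$ is either zero or at least the reciprocal of the denominator of $\theta$, so Proposition 3.1(iii) applies. In general,
$$p\eta\sim p^{\,(4a+8-(a-1)b)/(2b+4)}. \tag{4.10}$$
Hence $(a-1)b>4a+8$ implies $|p\beta_p|\le2p\eta\to0$. $\square$

### 4.5. Proof of Proposition 3.3

If a sequence of random variables converges weakly, its translates by deterministic numbers converge weakly exactly when these numbers converge. The first two assertions thus follow from Theorem 3.2(i).

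Suppose now that $(a-1)b\le4a+8$. By (4.10), $\liminf p\eta>0$. Put $\kappa=1/(6\rho\max K^2)$ and
$$\mathcal U_p=\{\theta:\kappa\eta<\operatorname{dist}(m\theta,\mathbb Z)<2\kappa\eta\},\qquad \mathcal U'_p=\{\theta:\operatorname{dist}(m\theta,\mathbb Z)<p^{-2}\}.$$
For large $p$, these subsets of $\mathbb R$ are open, non-empty and $1/m$-periodic. So for every $p_0$, the unions $\bigcup_{p\ge p_0}\mathcal U_p$ and $\bigcup_{p\ge p_0}\mathcal U'_p$ are open and dense. By Baire's theorem, the lags that belong to infinitely many $\mathcal U_p$ and to infinitely many $\mathcal U'_p$ form a dense $G_\delta$ subset of $(0,\bar\theta)$.

Fix such a lag. Since $V\le\max K^2$, the inequality $\rho V\delta_p\le\eta/3$ eventually holds along both subsequences. By Proposition 3.1(iii), $\liminf p\beta_p>0$ along the first, while $p\beta_p\to0$ along the second. Thus $p\beta_p$ has no limit. $\square$
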